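# The limits of primal worst and dual best in robust multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when set-based robust solutions of multiobjective linear programs have short dual proofs of optimality. For finitely many scenarios, the nadir point assumed by Caprari, Cerboni Baiardi and Molho (2019) marks the exact boundary. For every fixed finite rational outcome set without a nadir point, recognizing a solution is coNP-complete, and some instances have no linear or semidefinite dual of polynomial size. With two criteria, recognition is NP-complete under polyhedral uncertainty and $\Pi_3^p$-complete for two-valued parameters. Under interval uncertainty it is polynomial for a fixed number of criteria, yet the solutions on a face of the feasible set can form any closed semialgebraic subset of a cube.

**Keywords:** multiobjective linear programming; robust optimization; set optimization; duality; computational complexity.

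## 1 Introduction

We study multiobjective linear programs in which several criteria depend on the same uncertain parameters. In the set-based robust counterpart, introduced in [6], each decision is represented by the set of its outcomes, and these sets are compared through the upper quasiorder. With one criterion, the dual of the robust counterpart is the optimistic counterpart of the uncertain dual. This is the principle "primal worst equals dual best" of [2] (see also [11, 25]). It supplies a short proof of optimality, made of a scenario and some multipliers. In [5] the principle is carried over to cone-convex vector problems in which every outcome set has a greatest element, called its nadir point. That paper notes that correlated criteria typically violate the assumption, and it leaves open the extension of strong duality to all cone-convex set-valued maps.

We ask how far duality can be extended if its proofs of optimality are to remain checkable. The obstructions already appear with linear data and a feasible polytope that is not uncertain. Our first result is a dichotomy for problems with a finite list of scenarios. Fix the finite rational outcome set $A$ of the decision to be tested. If $A$ has a nadir point, optimality is decided by linear programming. For every other $A$ the test is coNP-complete. Hence the extension proposed in [5] cannot have polynomially checkable dual certificates unless NP = coNP.

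We then classify the test for five standard descriptions of the uncertainty set. The number $m\ge2$ of criteria is fixed.

| Uncertainty set | Tested decision has a nadir point | General case |
|---|---|---|
| box | P | P |
| convex hull of a list | P | P |
| polytope given by inequalities | P | NP-complete |
| finite list | P | coNP-complete |
| vertices of a box | P | $\Pi_3^p$-complete |

In the last three rows it is also NP-hard to compute a single decision whose outcome set is minimal for the quasiorder. For polytopes and lists we prove, with no complexity hypothesis, that linear and semidefinite duals may need superpolynomial size. Here a dual is a system that characterizes the optimality of the tested decision under all linear perturbations common to the criteria.

Even the first row departs sharply from the nadir case, where the solutions form a finite union of polytopes. With two criteria and interval parameters, the solutions on a face of the feasible set can form any closed semialgebraic subset of a cube.

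These are worst-case results. They do not exclude abstract duality theorems in which dual feasibility is itself hard to check. The hardness for polytopes concerns exact optimality and disappears at low accuracy (Remark 4.9).

Section 2 fixes the notation. Section 3 gives the optimistic dual behind the positive results, and Section 4 proves the dichotomy and the classification. Section 5 bounds the size of duals. Section 6 treats interval coefficients and the supplier selection model considered in [5]. Section 7 contains final remarks.

## 2 Preliminary notions

Let $K=\mathbb R^m_+$, let $\mathbf 1$ be the vector of ones, and let $\Delta=\{w\in K:\langle w,\mathbf 1\rangle=1\}$. Inequalities between vectors, weak or strict, hold in every component.

**Definition 2.1.** For nonempty compact sets $A,B\subset\mathbb R^m$ put
$$A\preccurlyeq B\iff A\subseteq B-K,\qquad A\prec B\iff A\subseteq B-\operatorname{int}K.$$
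A point $p\in A$ is a *nadir point* of $A$ if $A\preccurlyeq\{p\}$.

Let $X=\{x\in\mathbb R^n:Dx\le b\}$ be a nonempty polytope and let $V\subset\mathbb R^d$ be nonempty and compact. Let $f:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ be affine in each argument. The robust counterpart of minimizing $f(\cdot,v)$ over $X$ is
$$\prec\text{-}\min\ F(x)\quad\text{subject to}\quad x\in X,\qquad F(x)=\{f(x,v):v\in V\}.\tag{RC-P}$$
The map $F$ is cone-convex by [5, Lemma 5.7].

**Definition 2.2.** A point $x_0\in X$ is

i) a *solution* if no $x\in X$ satisfies $F(x)\prec F(x_0)$;

ii) a *minimal solution* if $x\in X$ and $F(x)\preccurlyeq F(x_0)$ imply $F(x_0)\preccurlyeq F(x)$;

iii) a *strict solution* if no $x\in X\setminus\{x_0\}$ satisfies $F(x)\preccurlyeq F(x_0)$.

For compact $A$ the relation $A\prec A$ is impossible. Hence iii) implies ii), ii) implies i), and i) is the solution concept of [5]. In [6], i) and iii) are called robust weak and robust strict efficiency.

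We consider five forms of uncertainty. In each of them a parameter may enter several criteria.

- (V1) $V$ is a box.
- (V2) $V$ is the convex hull of a list of points.
- (V3) $V$ is a polytope given by linear inequalities.
- (V4) $V$ is a finite list of points.
- (V5) $V$ is the set of vertices of a box.

Any finite family of affine maps can serve as the scenarios in (V4): let $V$ consist of the unit vectors. We call *recognition* the problem of deciding, for rational data and a rational $x_0\in X$, whether $x_0$ is a solution. Sizes refer to binary encoding.

Put $h(x,w)=\max_{v\in V}\langle w,f(x,v)\rangle$.

**Lemma 2.3.** If $F(x)\prec F(x_0)$, then $h(x,w)<h(x_0,w)$ for all $w\in\Delta$. If $F(x)\preccurlyeq F(x_0)$, then $h(x,w)\le h(x_0,w)$ for all $w\in\Delta$. When $V$ is convex, both converses hold.

*Proof.* The direct implications follow from compactness. For the converses, separate a point of $F(x)$ from the open convex set $F(x_0)-\operatorname{int}K$, or strictly from the closed convex set $F(x_0)-K$. The separating functional lies in $K\setminus\{0\}$. □

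For compact $A$ we use, as in [4, 7], the continuous function
$$\psi_A(y)=\min_{p\in A}\max_i\,(y_i-p_i).$$
It satisfies $\psi_A(y-t\mathbf 1)=\psi_A(y)-t$, and
$$A-K=\{\psi_A\le0\},\qquad A-\operatorname{int}K=\{\psi_A<0\}.\tag{1}$$
The next lemma is immediate from Definition 2.1.

**Lemma 2.4.** Let $f(x,v)=(s(x,v)-t(x),\,-s(x,v)-t(x))$ with $t(x_0)=0$, and put $S(x)=s(x,V)\subset\mathbb R$. Then $F(x)\prec F(x_0)$ (resp. $F(x)\preccurlyeq F(x_0)$) if and only if every point of $S(x)$ is at distance less than $t(x)$ (resp. at most $t(x)$) from $S(x_0)$.

## 3 Some duality results: pessimistic primal and optimistic dual

Let $V$ have one of the forms (V1)–(V5). Fix $x_0\in X$ and write
$$f(x,v)=f(x_0,v)+C(v)(x-x_0).$$

**Definition 3.1.** A finite set $W\subset\Delta$ is a *test set* at $x_0$ if
$$F(x_0)-\operatorname{int}K=\{y:\langle w,y\rangle<h(x_0,w)\ \text{ for all }w\in W\}.$$

For a test set $W$, the relation $F(x)\prec F(x_0)$ holds exactly when $h(x,w)<h(x_0,w)$ for all $w\in W$.

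**Lemma 3.2.**

i) If $F(x_0)$ has a nadir point, the unit vectors form a test set.

ii) If $V$ is a polytope, a test set exists. For rational data, each of its elements can be taken rational and of polynomial size.

iii) In case (V1) there is a test set with at most $\binom{d+m}{m-1}$ elements. For fixed $m$ it can be computed in polynomial time.

*Proof.* Statement i) is clear. For ii), the polyhedron $F(x_0)-K$ has interior $F(x_0)-\operatorname{int}K$, so its normalized facet normals form a test set. It is generated by the images of the vertices of $V$ and by the negative unit vectors. Its facets therefore have polynomial size [20, Theorem 10.2].

For iii), assume $V=[-1,1]^d$ and write $f(x_0,v)=g_0+\sum_jv_jg_j$. Then
$$h(x_0,w)=\langle w,g_0\rangle+\sum_j|\langle w,g_j\rangle|.$$
The hyperplanes $\langle w,g_j\rangle=0$ cut $\Delta$ into polytopes on which this function is linear. By separation, their vertices form a test set. Each vertex is determined in $\Delta$ by $m-1$ of the $d+m$ equations $\langle w,g_j\rangle=0$, $w_i=0$. □

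Given a finite set $W\subset\Delta$, the optimistic dual chooses a probability vector $(\pi_w)_{w\in W}$, scenarios $v_w\in\operatorname{conv}V$ and multipliers $\lambda\ge0$ such that
$$\sum_w\pi_wC(v_w)^{\top}w+D^{\top}\lambda=0,\tag{2a}$$
$$\sum_w\pi_w\langle w,f(x_0,v_w)\rangle-\langle\lambda,b-Dx_0\rangle\ \ge\ \sum_w\pi_wh(x_0,w).\tag{2b}$$
The left side of (2b) is a dual value in the chosen scenarios, and the right side is a primal worst value. System (2) is linear in the variables $\pi_w$, $\pi_wv_w$ and $\lambda$. For each of the five forms, its size is polynomial in the sizes of the data and of $W$.

**Theorem 3.3 (Strong Duality).** If (2) is solvable for some finite $W\subset\Delta$, then $x_0$ is a solution. If $x_0$ is a solution and $W$ is a test set, then (2) is solvable with at most $n+1$ nonzero $\pi_w$. Whenever (2) holds, $\langle\lambda,b-Dx_0\rangle=0$, and each $v_w$ with $\pi_w>0$ maximizes $\langle w,f(x_0,\cdot)\rangle$ over $\operatorname{conv}V$.

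*Proof.* Put
$$\operatorname{val}(W)=\min_{x\in X}\max_{w\in W}\big(h(x,w)-h(x_0,w)\big)=\min_{x\in X}\max_{\pi,(v_w)}\sum_w\pi_w\big(\langle w,f(x,v_w)\rangle-h(x_0,w)\big).$$
The last sum is affine in $x$ and affine in $(\pi_w,\pi_wv_w)_w$, and both range over polytopes. Exchange minimum and maximum, and dualize the linear program in $x$. This shows that (2) is solvable if and only if $\operatorname{val}(W)\ge0$. In that case $x_0$ is a solution by Lemma 2.3.

If $x_0$ is a solution and $W$ is a test set, the convex sets $\{x\in X:h(x,w)<h(x_0,w)\}$, $w\in W$, have empty intersection. Helly's theorem gives $W'\subseteq W$ with $|W'|\le n+1$ and $\operatorname{val}(W')\ge0$.

The last claim follows from (2b), since $\langle w,f(x_0,v_w)\rangle\le h(x_0,w)$ and $Dx_0\le b$. □

**Corollary 3.4.** Recognition is polynomial in each of the following cases:

i) any of (V1)–(V5), when $F(x_0)$ has a nadir point;

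ii) (V1), for fixed $m$;

iii) (V2).

In case (V3), recognition belongs to NP.

*Proof.* For i) and ii), solve (2) with the test sets of Lemma 3.2. For iii), let $v^1,\dots,v^r$ be the listed points. Then $F(x)\prec F(x_0)$ if and only if there are $u^j\in V$ with $f(x,v^j)<f(x_0,u^j)$ for all $j$. This is a linear system in $(x,u^1,\dots,u^r)$. In case (V3), guess at most $n+1$ weights of polynomial size and solve (2). □

**Remark 3.5.** This section combines known tools: the comparison of sets by support functions [15], the treatment of convex outcome sets in [4], and the change of variables of [11]. It provides the upper bounds against which the next results are measured.

## 4 Robust vector optimization without nadir points

We begin with finite outcome sets.

**Lemma 4.1.** Let $A\subset\mathbb Q^m$ be finite, nonempty and without a nadir point. There are $p^0,p^1\in A$ and a rational $\kappa>0$ such that $\psi_A(p^0)=\psi_A(p^1)=0$ and
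$$\psi_A\big((1-s)p^0+sp^1\big)\ge\kappa\min\{s,1-s\}\qquad(0\le s\le1).\tag{3}$$

*Proof.* The polyhedron $\operatorname{conv}A-K$ is pointed and its vertices lie in $A$. A unique vertex would be a nadir point, so there is a bounded edge. A functional $w$ exposing this edge has positive components, since otherwise the exposed face would contain a ray.

Let $p^0,p^1$ be consecutive points of $A$ on the edge, and let $y\in[p^0,p^1]$. If $y\le p$ with $p\in A$, then $\langle w,p\rangle\le\langle w,y\rangle$ forces $p=y$. By (1), $\psi_A$ vanishes at $p^0$ and $p^1$ and is positive between them. It is piecewise linear, so (3) holds for some rational $\kappa>0$. □

Let $\mathcal M_N$ be the polytope of arrays $Y=(Y_{ij})_{1\le i\le j\le N}$ with $0\le Y_{ii}\le1$ and
$$\max\{0,Y_{ii}+Y_{jj}-1\}\le Y_{ij}\le\min\{Y_{ii},Y_{jj}\}\qquad(i<j).\tag{4}$$
For $\sigma\in\{0,1\}^N$ it contains $Y^\sigma=(\sigma_i\sigma_j)_{i\le j}$. Put
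$$X_N=\{(\tau,\tau Y):0\le\tau\le1,\ Y\in\mathcal M_N\},\qquad x_0=0.$$
Homogenizing the inequalities of $\mathcal M_N$ describes $X_N$ by $O(N^2)$ inequalities. Given a vector $a$, consider on $X_N$ the affine scenarios
$$p-\langle a,x\rangle\mathbf 1\quad(p\in A),\qquad p^0+\tau Y_{ii}(p^1-p^0)-\langle a,x\rangle\mathbf 1\quad(i=1,\dots,N).\tag{5}$$
Then $F(x_0)=A$. Let $\omega(a)=\max_\sigma\langle a,(1,Y^\sigma)\rangle$.

**Lemma 4.2.** In problem (5), $x_0$ is not a solution if $\omega(a)>0$. If $\|a\|_1\le\kappa/2$, then $x_0$ is a solution when $\omega(a)\le0$, and a strict solution when $\omega(a)<0$.

*Proof.* For $x=(1,Y^\sigma)$ we have $F(x)=A-\langle a,x\rangle\mathbf 1$. This proves the first claim.

Let $x=(\tau,\tau Y)$ be arbitrary. Round the diagonal of $Y$ to a nearest $\sigma\in\{0,1\}^N$, and put $\delta=\max_i|Y_{ii}-\sigma_i|$. By (4), $\|Y-Y^\sigma\|_\infty\le2\delta$. Moreover $\min\{\tau Y_{ii},1-\tau Y_{ii}\}\ge\tau|Y_{ii}-\sigma_i|$. Hence (3) gives
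$$\max_{y\in F(x)}\psi_A(y)\ \ge\ \kappa\tau\delta-\langle a,x\rangle\ \ge\ \kappa\tau\delta-\tau\omega(a)-2\tau\delta\|a\|_1\ \ge\ -\tau\omega(a).$$
The claims follow from (1), since $\tau>0$ for $x\ne x_0$. □

**Theorem 4.3 (Dichotomy).** Fix a nonempty finite set $A\subset\mathbb Q^m$. Recognition for the instances of form (V4) with $F(x_0)=A$ is polynomial if $A$ has a nadir point, and coNP-complete otherwise.

*Proof.* The first case is Corollary 3.4. To certify that $x_0$ is not a solution, guess a scenario $u(v)\in V$ for each $v\in V$. Then check by linear programming that some $x\in X$ satisfies $f(x,v)<f(x_0,u(v))$ for all $v$. So recognition is in coNP.

For hardness we reduce from the NP-complete problem of deciding whether a graph with $N$ vertices and edge set $E$ has a cut with at least $k$ edges [9]. Choose $a$ with $\|a\|_1=\kappa/2$ such that $\langle a,(1,Y)\rangle$ is a positive multiple of
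$$\sum_{ij\in E}(Y_{ii}+Y_{jj}-2Y_{ij})-k+\tfrac12 .$$
Then $\omega(a)>0$ if such a cut exists, and $\omega(a)<0$ otherwise. Apply Lemma 4.2. □

For convex uncertainty we need a polytope whose worst cases run through all truth assignments as the weights of two criteria vary. Let $Q_N$ consist of the pairs $(z,y)\in\mathbb R^N\times[0,1]^N$ such that, with $z_{N+1}=0$,
$$y_k\le1+\tfrac14z_{k+1}+z_k,\qquad 1-y_k\le1+\tfrac14z_{k+1}-z_k\qquad(k=1,\dots,N).\tag{6}$$
These inequalities imply $|z_k|\le1+\frac14z_{k+1}$, and so $|z_k|\le\frac43$. For $\theta\in[-1,1]$ put
$$c_\theta(z)=\theta z_1-\sum_{k=2}^N8^{1-k}z_k,\qquad H(\theta)=\max_{Q_N}c_\theta,\qquad\eta=16^{-N}.$$

**Lemma 4.4.** There is a surjection $\sigma:[-1,1]\to\{0,1\}^N$ with the following properties for every $\theta$.

i) Some maximizer of $c_\theta$ on $Q_N$ has $y=\sigma(\theta)$.

ii) There is an index $k(\theta)$ such that every $(z,y)\in Q_N$ satisfies
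$$H(\theta)-c_\theta(z)\ge\eta\sum_{k\ne k(\theta)}|y_k-\sigma_k(\theta)|.$$

*Proof.* Define $\theta_1=\theta$, $\theta_{k+1}=2|\theta_k|-1$ and $\gamma_k=8^{1-k}\theta_k$. Let $\varepsilon_k=1$ if $\theta_k\ge0$ and $\varepsilon_k=-1$ otherwise, and put $\sigma_k=(1+\varepsilon_k)/2$. Every sign pattern occurs: take $\theta_N=\varepsilon_N/2$ and $\theta_k=\varepsilon_k(1+\theta_{k+1})/2$.

Since $\gamma_{k+1}-\frac14|\gamma_k|=-8^{-k}$, inequalities (6) give
$$\sum_k|\gamma_k|-c_\theta(z)=\sum_k|\gamma_k|\big(1+\tfrac14z_{k+1}-\varepsilon_kz_k\big)\ge\sum_k|\gamma_k|\,|y_k-\sigma_k|.\tag{7}$$
The point defined by $y=\sigma$ and $z_k=\varepsilon_k(1+\frac14z_{k+1})$ belongs to $Q_N$, because $2(1+\frac14z_{k+1})\ge1$. It makes the middle term of (7) vanish. Thus $H(\theta)=\sum_k|\gamma_k|$, and i) holds.

If $|\theta_k|<2^{-N}$, then $1-|\theta_{k+j}|=2^j|\theta_k|<\frac12$ for $1\le j\le N-k$. Hence at most one index has $|\theta_k|<2^{-N}$. All the others have $|\gamma_k|\ge\eta$, so (7) gives ii). □

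Let $\varphi$ be a Boolean formula in conjunctive normal form whose clauses have at most three literals, on distinct variables. Take two copies of $\varphi$ on disjoint sets of variables, $N$ in total. For a clause $c$ of either copy, let $\ell_c(y)$ be the sum of its literals, read as $y_k$ or $1-y_k$. Put
$$V_\varphi=\{(z,y,u):(z,y)\in Q_N,\ 0\le u\le1,\ u\le\ell_c(y)\text{ for all }c\},$$
$$G_\varphi(x,\theta)=\max_{V_\varphi}\big(c_\theta(z)+\eta xu\big)\qquad(0\le x\le1).$$

**Lemma 4.5.** The function $G_\varphi$ is nondecreasing in $x$, and $G_\varphi(0,\theta)=H(\theta)$. If $\varphi$ is unsatisfiable, then $G_\varphi(x,\theta)=H(\theta)$ for all $x$ and $\theta$. If $\varphi$ is satisfiable, there is $\theta^*$ with $G_\varphi(x,\theta^*)=H(\theta^*)+\eta x$ for all $x$.

*Proof.* The first claims hold because $u\ge0$ and $u=0$ is always feasible.

Let $\varphi$ be unsatisfiable. One of the two copies does not contain the variable $k(\theta)$, and $\sigma(\theta)$ falsifies a clause $c$ of that copy. By Lemma 4.4 ii),
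$$\eta xu\le\eta\,\ell_c(y)=\eta\sum_{k\in c}|y_k-\sigma_k(\theta)|\le H(\theta)-c_\theta(z).$$

If $\varphi$ is satisfiable, choose $\theta^*$ such that $\sigma(\theta^*)$ satisfies both copies, and use Lemma 4.4 i) with $u=1$. □

**Theorem 4.6 (Classification).** Fix $m\ge2$. Recognition is

i) polynomial in cases (V1) and (V2);

ii) NP-complete in case (V3), even if $X=[0,1]$;

iii) coNP-complete in case (V4), even if $F(x_0)$ has two points;

iv) $\Pi_3^p$-complete in case (V5).

In ii)–iv), hardness holds on instances where $x_0$ is either a strict solution or not a solution. It therefore holds for all three concepts of Definition 2.2.

*Proof.* Repeating a criterion changes neither $\prec$ nor $\preccurlyeq$, so it suffices to prove hardness for $m=2$. Statement i) and membership in ii) are Corollary 3.4. Statement iii) follows from Theorem 4.3 and its proof, with $A=\{(0,1),(1,0)\}$.

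*Step 1. Hardness in* ii). Take $V=V_\varphi$, $X=[0,1]$, $x_0=0$ and
$$f(x,v)=\big(c_{-1}(z),c_1(z)\big)+\eta x\big(u-\tfrac12\big)\mathbf 1.\tag{8}$$
With $\theta=w_2-w_1$ we have $h(x,w)=G_\varphi(x,\theta)-\eta x/2$. We use Lemmas 2.3 and 4.5. If $\varphi$ is unsatisfiable, then $F(1)\prec F(0)$. If $\varphi$ is satisfiable, then $h(x,w)>h(0,w)$ at $\theta=\theta^*$ for every $x>0$, so $x_0$ is a strict solution.

*Step 2. Membership in* iv). Suppose that $x_0$ is not a solution. For some map $u:V\to V$, the linear program
$$\max\{t:\ x\in X,\ f(x,v)+t\mathbf 1\le f(x_0,u(v))\text{ for all }v\in V\}$$
has a positive value. Each of its inequalities has polynomial size, so it has an optimal vertex of polynomial size [20, Theorem 10.2]. Failure of optimality thus has the form $\exists x\,\forall v\,\exists u:\ f(x,v)<f(x_0,u)$, with witnesses of polynomial size. So recognition is in $\Pi_3^p$.

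*Step 3. An arithmetic problem.* It is $\Sigma_3^p$-complete to decide sentences $\exists y\,\forall v\,\exists u\ \varphi(y,v,u)$, where the variables are Boolean and $\varphi$ is in conjunctive normal form with three literals per clause [23]. Let $y\in\{0,1\}^k$ with $k\ge1$.

Clause number $c$ is true exactly when $\ell_c+u_c'+u_c''-3=0$ for some bits $u_c',u_c''$. These expressions are integers in $[-3,2]$. Hence they all vanish if and only if their sum with coefficients $4^c$ vanishes. Appending the new bits to $u$, we obtain an equivalent sentence
$$\exists y\ \forall v\ \exists u:\quad\alpha_0+\langle\alpha,y\rangle+\langle\beta,v\rangle=\langle\gamma,u\rangle\tag{9}$$
with integer data of polynomial size. For $y\in[0,1]^k$ define
$$T(y)=\big\{(k+1)(\alpha_0+\langle\alpha,y\rangle+\langle\beta,v\rangle)+\langle y,\tilde v\rangle\big\},\qquad B=\big\{(k+1)\langle\gamma,u\rangle+\langle\mathbf 1,\tilde u\rangle\big\},$$
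where $v,u$ range over all binary vectors and $\tilde v,\tilde u$ range over $\{0,1\}^k$. Put $\epsilon=1/\big(3(k+1)(\|\alpha\|_1+1)\big)$. We claim:

(a) if (9) is true, then $T(y)\subseteq B$ for some $y\in\{0,1\}^k$;

(b) if, for some $y\in[0,1]^k$, every point of $T(y)$ is within $\epsilon$ of $B$, then (9) is true.

Claim (a) is clear. For (b), note that $B\subset\mathbb Z$ and that $T(y)$ contains two points differing by $y_i$. So each $y_i$ is within $2\epsilon\le\frac13$ of some $\bar y_i\in\{0,1\}$. For every $v$, the integer $(k+1)(\alpha_0+\langle\alpha,\bar y\rangle+\langle\beta,v\rangle)$ is then within $\epsilon+2\epsilon(k+1)\|\alpha\|_1<1$ of $B$, and hence belongs to $B$. It is a multiple of $k+1$, so its representation has $\tilde u=0$. This proves (9).

*Step 4. Hardness in* iv). Choose an integer $R\ge1$ of polynomial size such that $B$ and all the sets $T(y)$ lie in $[-R,R]$. Put $L=12R^2/\epsilon$, and let
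$$X=\{(\tau,\tau y):0\le\tau\le1,\ y\in[0,1]^k\},\qquad x_0=0.$$
We apply Lemma 2.4 with
$$t(x)=\tau\epsilon/2,\qquad S(x)=\{\tau L,L\}+(1-\tau)B+\tau T(y).$$
The set $S(x)$ is the range of a function that is affine in $x=(\tau,\tau y)$ and affine in a binary vector. That vector consists of $u,\tilde u,v,\tilde v$ and one more bit, whose coefficient is $(1-\tau)L$. So the instance has form (V5), and $S(x_0)=\{0,L\}+B$.

If (9) is true, take $\tau=1$ and $y$ as in (a). Then $S(x)\subseteq L+B$ and $t(x)>0$, so $x_0$ is not a solution.

Conversely, let $x\ne x_0$ satisfy $F(x)\preccurlyeq F(x_0)$, so that $\tau>0$. Put $\bar b=\max B$ and take any $q\in T(y)$. The point $s=\tau L+(1-\tau)\bar b+\tau q$ of $S(x)$ satisfies
$$s\ge\bar b+\tau(L-2R)>\bar b+t(x).$$
So $s$ is within $t(x)\le1$ of $L+B$. Since $s\le\tau L+R$, this gives $(1-\tau)L\le3R$.

The point $L+(1-\tau)\bar b+\tau q$ of $S(x)$ exceeds $R+1$, so it too is within $t(x)$ of $L+B$. Therefore
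$$\operatorname{dist}(q,B)\le t(x)+2R(1-\tau)\le\epsilon/2+6R^2/L=\epsilon .$$
By (b), (9) is true. Thus $x_0$ is a strict solution whenever (9) is false. □

One solution can always be found by minimizing $h(\cdot,w)$ for a fixed $w$. If all outcome sets have nadir points, minimizing $\sum_ih(\cdot,e_i)$ over $X$, where the $e_i$ are the unit vectors, even gives a minimal solution. This too is lost without nadir points.

**Theorem 4.7.** Let $m=2$ and consider any one of the forms (V3), (V4), (V5). Suppose that a polynomial algorithm returns a minimal solution of every instance that has a rational one. Then P = NP.

*Proof.* In all runs below we stop the algorithm at its polynomial time bound.

For (V4) and (V5), let $\varphi$ have $N$ variables and exactly three literals per clause. Put $X=\{y\in[0,1]^N:\ell_c(y)\ge1\text{ for all }c\}$, which contains $\frac12\mathbf 1$. Use Lemma 2.4 with $t=0$ and, respectively,
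$$S(y)=\{0,1,y_1,\dots,y_N\},\qquad S(y)=\Big\{\sum_i\big(v_iy_i+v_i'(1-y_i)\big):v,v'\in\{0,1\}^N\Big\}.$$
The relation $\preccurlyeq$ becomes inclusion of the sets $S(y)$. These contain $\{0,1\}$, respectively $\{0,\dots,N\}$, with equality exactly for binary $y$. If $\varphi$ is satisfiable, the minimal solutions are therefore its satisfying assignments.

For (V3), let $\varphi_0$ and $\varphi_1$ arise from $\varphi$ by adding a unit clause that fixes the next variable to $0$ or to $1$. Take $X=[0,1]$ and $V=V_{\varphi_0}\times V_{\varphi_1}$. Give the first factor the objective $(c_{-1}(z),c_1(z))+\eta xu\mathbf 1$, give the second the same objective with $1-x$ in place of $x$, and add the two. Then
$$h(x,w)=G_{\varphi_0}(x,\theta)+G_{\varphi_1}(1-x,\theta),\qquad\theta=w_2-w_1 .$$
If only $\varphi_j$ is satisfiable, Lemmas 2.3 and 4.5 show that $x=j$ is the only minimal solution. Continue with $\varphi_0$ if the algorithm returns $0$, and with $\varphi_1$ otherwise. Satisfiability is preserved at each step. When all variables are fixed, evaluating $\varphi$ decides whether it is satisfiable. □

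**Remark 4.8.** The closest earlier negative result is [4, Example 4.2], where a solution of a linear problem with three scenarios minimizes no strictly increasing convex scalarization. For convex outcome sets, [4] describes efficient decisions by convex scalarized problems, and [7] gives semi-infinite reformulations in a general setting. Theorem 4.6 ii) shows that convexity does not make recognition tractable. Scalar robust linear programs are classified in [19]. The different notion of efficiency in every scenario is shown to be coNP-complete in [13]. We know of no earlier classification for set-based robust solutions of continuous linear problems.

Several ingredients have precedents. The $z$-projection of $Q_N$ is a Klee–Minty cube, whose exponentially large shadow is due to [10]. Sweeping all assignments with one real parameter is the idea used for bilevel programs in [22]. Containment of projected polytopes in unbounded dimension is studied in [16]. The last argument in Theorem 4.7 is the self-reduction of [21].

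**Remark 4.9.** The improvement in (8) is exponentially small, and this reflects the problem. Since $h$ is Lipschitz in $w$, a uniform grid $W\subset\Delta$ gives $\min_{x}\max_{w\in\Delta}(h(x,w)-h(x_0,w))$ up to $\epsilon$ times the range of $f$. For fixed $m$ the grid has size polynomial in $1/\epsilon$. In Theorem 4.3, by contrast, an inverse polynomial improvement is already hard to detect.

## 5 Primal worst and dual best: the size of a dual

Theorem 4.3 has a direct consequence for the question raised in [5].

**Corollary 5.1.** Let $A\subset\mathbb Q^m$ be finite, nonempty and without a nadir point. Suppose that, among the instances of form (V4) with $F(x_0)=A$, the solutions are exactly the points having a dual certificate of polynomial size that can be checked in polynomial time. Then NP = coNP.

For linear and semidefinite duals no complexity hypothesis is needed. Consider the perturbed objectives
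$$f^a(x,v)=f(x,v)-\langle a,x-x_0\rangle\mathbf 1,$$
all of which have the same outcome set at $x_0$. Let $\Gamma$ be the set of $a\in\mathbb R^n$ for which $x_0$ is a solution with objective $f^a$.

**Definition 5.2.** A *linear dual of size* $r$ at $x_0$ is a system of linear equations and $r$ linear inequalities, in $a$ and auxiliary variables, that is solvable exactly for $a\in\Gamma$. A *semidefinite dual of size* $r$ has a linear matrix inequality of order $r$ in place of the $r$ inequalities. The coefficients are arbitrary reals and need not be computable.

Passing from $f$ to $f^a$ only replaces the right side of (2a) by $a$. By Lemma 3.2 and Theorem 3.3, system (2) is therefore a linear dual of polynomial size whenever $F(x_0)$ has a nadir point. The same holds in case (V1) for fixed $m$.

We use known results on the full-dimensional correlation polytope $\mathrm{COR}_N=\operatorname{conv}\{Y^\sigma:\sigma\in\{0,1\}^N\}$.

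- Any description of it as a projection of a linear system has $2^{\Omega(N)}$ inequalities [8].
- Any description of it as a projection of a linear matrix inequality has order $2^{\Omega(N^{2/13})}$ [17].
- The same bounds hold for its polar about an interior point. Indeed, the least sizes are given by the nonnegative rank and the positive semidefinite rank of the slack matrix [24, 12], and polarity transposes that matrix.

**Theorem 5.3.** Each of the following classes contains instances of size polynomial in $N$ for which every linear dual at $x_0$ has size $2^{\Omega(N)}$ and every semidefinite dual has size $2^{\Omega(N^{2/13})}$:

i) form (V4) with $F(x_0)=A$, for any fixed nonempty finite $A\subset\mathbb Q^m$ without a nadir point;

ii) form (V3) with two criteria.

*Proof.* i) Take problem (5) with $a=0$. Its perturbations are the problems (5). Let $\bar Y$ be an interior point of $\mathrm{COR}_N$. For $\epsilon>0$ put
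$$a(q)=\epsilon\,\big(-1-\langle q,\bar Y\rangle,\ q\big).$$
Then $\omega(a(q))\le0$ exactly when $q$ belongs to the polar of $\mathrm{COR}_N-\bar Y$. This polar is bounded, so for small $\epsilon$ all its points satisfy $\|a(q)\|_1\le\kappa/2$. By Lemma 4.2 the polar equals $\{q:a(q)\in\Gamma\}$. Substituting $a(q)$ into a dual gives a description of the polar of the same size.

ii) Let $V=\{(z,Y):Y\in\mathcal M_N,\ (z,\operatorname{diag}Y)\in Q_N\}$ and $n=N(N+1)/2$. Take $X=[-1,1]^n$, $x_0=0$ and
$$f(x,v)=\big(c_{-1}(z),c_1(z)\big)+\langle Y,x\rangle\mathbf 1 .$$
Here $C(v)^{\top}w=Y$, and $\lambda=0$ in (2) because $x_0$ is interior. By Lemma 3.2 ii) and Theorem 3.3, $\Gamma$ is the convex hull of the arrays $Y$ that occur in a maximizer of some $c_\theta$ over $V$.

By Lemma 4.4 i), the maximum is $H(\theta)$ and every $Y^\sigma$ occurs. By Lemma 4.4 ii), a maximizer has at most one fractional diagonal entry. Then (4) forces $Y_{ij}=Y_{ii}Y_{jj}$ for $i<j$, so $Y$ lies on a segment between two arrays $Y^\sigma$. Hence $\Gamma=\mathrm{COR}_N$. □

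**Remark 5.4.** The bound in i) extends to every compact set $A$ for which $A-K$ is not convex. Choose a segment $y(s)$, $0\le s\le1$, such that $\phi(s)=\psi_A(y(s))$ is nonpositive at both ends and positive somewhere. For small $\epsilon>0$, let $(s_0,s_1)$ be a component of the set $\{s:\phi(s)>\epsilon s(1-s)\}$, and put $p^j=y(s_j)-\phi(s_j)\mathbf 1$. Then $\psi_A(p^j)=0$ and
$$\psi_A\big((1-s)p^0+sp^1\big)\ge\epsilon(s_1-s_0)^2s(1-s),$$
which gives (3). The proofs of Lemma 4.2 and of i) now apply to the compact family of scenarios (5) built on $A'=A\cup\{p^0,p^1\}$. This set satisfies $A'-K=A-K$.

## 6 Application to multiobjective programming with interval coefficients

The main application in [5] has interval coefficients that vary independently across the criteria. Every outcome set then has a nadir point, and the solutions are the weakly efficient points of the convex piecewise linear map $x\mapsto(h(x,e_i))_i$. They minimize weighted sums of its components, so they form a finite union of polytopes.

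When the intervals are shared by the criteria, recognition remains polynomial for fixed $m$. The polyhedral structure of the solution set, however, is lost.

**Theorem 6.1 (Universality).** For $S\subseteq[0,1]^k$ the following statements are equivalent.

i) $S$ is closed and semialgebraic.

ii) There is a problem of form (V1), with two criteria and real data, such that $[0,1]^k\times\{0\}$ is a face of $X$ and the solutions in this face are exactly the points of $S\times\{0\}$.

*Proof.* Assume ii). The solution set is semialgebraic by the Tarski–Seidenberg theorem. It is closed because, by Lemma 2.3, $F(x)\prec F(x_0)$ is an open condition on $x_0$.

Assume i). By the finiteness theorem [3, Theorem 2.7.2] there are finitely many polynomials $p_{rs}$, of degree at most some $\delta\ge1$, such that
$$S=\bigcup_r\{\xi\in[0,1]^k:p_{rs}(\xi)\le0\text{ for all }s\}.$$
For empty $S$ use the polynomial $1$. We identify each polynomial with its vector of coefficients, indexed by the multi-indices $\alpha$ with $|\alpha|\le\delta$.

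*Step 1. The feasible set.* The decision is $x=(\xi,z,t)$. Here $t$ is a scalar, and $z$ consists of one vector $z^{rs}=(z^{rs}_\alpha)_{|\alpha|\le\delta}$ for each pair $(r,s)$. Put $M=1+3\delta\sum_{r,s}\|p_{rs}\|_1$. Let $X$ be defined by restricting all variables to $[0,1]$ and requiring
$$Mt\le\sum_s\langle p_{rs},z^{rs}\rangle\qquad\text{for all }r.\tag{10}$$
On the face $z=0$ we have $t=0$, so this face is $[0,1]^k\times\{0\}$.

*Step 2. The objective.* For each $i\le k$ consider the function
$$g(x,\vartheta)=|\vartheta-2+\xi_i|+|\vartheta+2-\xi_i|.\tag{11}$$
For each $r$, $s$, $i$ and each $\alpha$ with $|\alpha|<\delta$ consider
$$g(x,\vartheta)=\max\Big\{|\vartheta-1-\xi_i|,\ \tfrac12\big|z^{rs}_{\alpha+e_i}-(\vartheta-1)z^{rs}_\alpha\big|\Big\}+|\vartheta+1+\xi_i|.\tag{12}$$
Number all these functions $g_1,\dots,g_J$. For $x\in X$ and $|\vartheta|\ge6$ each of them equals $2|\vartheta|$. In (12) this holds because the second entry of the maximum is at most $1+|\vartheta|/2\le|\vartheta|-2$.

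By the identity $\max\{|a|,|a'|\}=\frac12|a+a'|+\frac12|a-a'|$, we can write
$$\sum_{j=1}^Jg_j(x,\theta-12j)=\sum_{l=1}^d|\ell_l(x,\theta)|,$$
where each $\ell_l$ is affine in $x$ and affine in $\theta$. Let $V=[-1,1]^d$. Let $f_1$ and $f_2$ be the values of $-t+\sum_lv_l\ell_l(x,\theta)$ at $\theta=0$ and at $\theta=12(J+1)$. With $\theta=12(J+1)w_2$ we get
$$h(x,w)=-t+\sum_{j=1}^Jg_j(x,\theta-12j).\tag{13}$$
Fix a point $x_0=(\xi^0,0,0)$ of the face.

*Step 3. If $\xi^0\notin S$, then $x_0$ is not a solution.* For each $r$ choose $s(r)$ with $p_{r,s(r)}(\xi^0)>0$. Put $\xi=\xi^0$ and $z^{r,s(r)}_\alpha=(\xi^0)^\alpha$, and set the other vectors $z^{rs}$ to zero. Then (10) holds for some $t\in(0,1]$.

The second entry of the maximum in (12) is now $\frac12z^{rs}_\alpha|\vartheta-1-\xi^0_i|$, which does not exceed the first. So $g_j(x,\cdot)=g_j(x_0,\cdot)$ for all $j$, and $h(x,w)=h(x_0,w)-t$ for all $w$. By Lemma 2.3, $F(x)\prec F(x_0)$.

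*Step 4. If $\xi^0\in S$, then $x_0$ is a solution.* Suppose that $x=(\xi,z,t)\in X$ satisfies $F(x)\prec F(x_0)$. When $|\theta-12j|\le6$, the terms of the sum in (13) other than the $j$-th do not depend on the decision. Therefore
$$g_j(x,\vartheta)<g_j(x_0,\vartheta)+t\qquad(|\vartheta|\le6,\ j=1,\dots,J).$$
For (11), at $\vartheta=0$, this gives $\xi^0_i-\xi_i<t/2$. For (12), at $\vartheta=1+\xi^0_i$, it gives
$$\tfrac12\big|z^{rs}_{\alpha+e_i}-\xi^0_iz^{rs}_\alpha\big|<t+\xi^0_i-\xi_i<\tfrac32t .$$
In particular $t>0$. By induction on $|\alpha|$,
$$\big|z^{rs}_\alpha-(\xi^0)^\alpha z^{rs}_0\big|\le3|\alpha|t .$$
Choose $r$ such that $p_{rs}(\xi^0)\le0$ for all $s$. Then (10) yields
$$Mt\le\sum_sz^{rs}_0\,p_{rs}(\xi^0)+3\delta t\sum_s\|p_{rs}\|_1<Mt,$$
a contradiction. □

Recall that $\exists\mathbb R$ is the class of problems polynomially reducible to the existential theory of the reals.

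**Corollary 6.2.** For rational problems of form (V1) with two criteria, deciding whether some solution satisfies a given linear inequality is $\exists\mathbb R$-complete.

*Proof.* By Lemma 3.2 and Theorem 3.3, $x_0$ is a solution exactly when (2) is solvable for some $n+1$ weights. Each $h(x_0,w)$ is a polynomial plus a sum of absolute values of polynomials. This gives an existential formula of polynomial length.

Conversely, it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[\frac12,2]$ [1]. Rescale the variables to $[0,1]$ and apply the construction above with $\delta=2$. The resulting problem is rational and has polynomial size. Finally, ask for a solution in which the sum of all the variables $z^{rs}_\alpha$ is at most zero. □

**Remark 6.3.** Theorem 6.1 is a universality statement in the tradition of [18]. Rational polynomials give rational data. Thus the only solution on a face of a rational problem can have algebraic coordinates of arbitrarily large degree. No method that returns finitely many polytopes can describe the solution set exactly in general.

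### 6.1 Supplier selection with common risk factors

In the model of [14], used in [5], a buyer orders amounts $x_i$ from several suppliers, subject to their capacities and to a total demand. The three criteria are cost, rejected items and late deliveries. Each is a linear function of $x$. Let the demand and the capacities be known, and let the unit coefficients be affine functions of common factors $v\in V\subset\mathbb R^d$.

If each factor varies in its own interval, Lemma 3.2 and Theorem 3.3 give an exact dual test for an order plan. The test is a linear program involving at most $\binom{d+3}{2}$ weights, and no nadir point is required. Linear relations among the factors change the picture.

**Corollary 6.4.** If $V$ is a polytope given by inequalities, deciding whether an order plan is a solution is NP-complete, even with two suppliers.

*Proof.* Membership follows from Corollary 3.4. For hardness, let the demand and both capacities be $1$. With $f$ as in (8), give the suppliers the unit coefficients $f(0,v)+3\cdot\mathbf 1$ and $f(1,v)+3\cdot\mathbf 1$, and repeat the second criterion. All coefficients are positive, and rescaling the criteria turns them into rates where needed.

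A plan that exceeds the demand is improved in every scenario by scaling it down. On the plans $(1-x,x)$ the objective is (8) plus a constant. Hence ordering everything from the first supplier is a solution exactly when $\varphi$ is satisfiable. □

## 7 Conclusions

For linear problems with finitely many scenarios, the existence of a nadir point is the weakest condition on the outcome set that guarantees a compact linear or semidefinite dual. Under polyhedral uncertainty short dual certificates exist, but deciding whether a given decision has one is NP-complete, and they need not be described by any compact linear or semidefinite system. For boxes and a fixed number of criteria, "primal worst equals dual best" remains a linear program of polynomial size at each decision, although the solution set need not be polyhedral. We have not determined the complexity of computing a minimal solution in cases (V1) and (V2), and we have not treated ellipsoidal uncertainty.
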